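# Learning Capacity of Federated Random Walks over Unreliable Wireless Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated random walk learning, an update crosses $Q$ unreliable hops, and each client on the way adds its own data. We determine how much any algorithm can learn in this way. We consider smooth convex losses in dimension $d$, freshly sampled clients, and a server that can broadcast. Suppose that retransmissions deliver a random number $B$ of bits per hop, in packets of at least polylogarithmic size. For every distribution of $B$, a chain is worth
$$\frac1d\sum_{k=1}^d\min\Big\{Q,\ \frac{1}{\mathbb E\,4^{-\lfloor B/k\rfloor}}-1\Big\}$$
perfectly connected clients in the minimax sense, up to absolute constants. A similar formula holds for arbitrary noisy channels, up to logarithms and one coordinate per client. We then optimize the path jointly with the code and the learning algorithm. Under Rayleigh fading, the worth of a fixed path grows only as $\log Q$. With $\rho\ge2$ candidates per hop and $\ell$ hops of lookahead, the optimal growth is $Q^{1-1/\rho^\ell}$. For large models, a lookahead of order $\log\log Q$ is necessary and sufficient to match links that do not fade.

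## I. Introduction

### A. Motivation

Wireless federated learning (FL) has to cope with heterogeneous data and with lossy links. The FedRW framework of Wang et al. [1] passes updates along $M$ parallel random walk (RW) chains of $Q$ clients each. A longer chain sees more data, but it is also more likely to meet a bad link. Wang et al. choose the path, the packet size and the retransmission limit by minimizing a convergence upper bound. They leave matching lower bounds open and suggest rate-distortion theory as a route.

An upper bound for one algorithm cannot show that the right quantity is being optimized. The underlying question is how many clients' worth of data a chain of unreliable links can deliver when the algorithm, the code and the path are all chosen optimally. This paper answers that question.

### B. Related Work

Table I summarizes the closest results. Joint designs of learning and transmission [1]–[3] analyze particular algorithms. Lower bounds for all algorithms are known when each client reaches the server in one hop [4]–[6]. We use the inequality between Fisher information and mutual information from this literature [5].

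For noiseless multi-hop networks, cut-set bounds on lossy averaging appear in [7], [8]. Yang, Grover and Kar [9] show that distortion accumulates from hop to hop, with bounds that become tight as the distortion vanishes. A noiseless chain is also a streaming algorithm. Braverman et al. [10], [11] prove that counting coin flips takes logarithmic memory. Wu, Wang and Deng [12] bound the Fisher information of a $b$-bit state after $Q$ samples by $O(Q(b+d)/\log Q)$. Our Lemma 3 uses a double sum of information terms, as [10] and [12] do. It allows irregularly spaced bottlenecks and has no additive $d$.

For noisy lines, Niesen, Fragouli and Tuninetti [13] study the relaying of one message by writing each hop as a mixture of channels. Xu and Raginsky [14] bound computation time through contraction coefficients. Neither work gives the minimax learning loss. The outage diversity of multi-hop routing is studied in [19].

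Our schemes use several known ideas: priority encoding [16], norm-scaled quantization [17], the Erdős–Selfridge potential argument [20], and staged search in random trees [21]. The functional $\mathbb E\,4^{-B}$ also governs stabilization over a single channel of random rate [18].

**Table I. Comparison with related results**

| Work | Links | Scope |
|---|---|---|
| [1]–[3] | Wireless | Particular algorithms |
| [4]–[6] | One hop | All algorithms |
| [7]–[12] | Multi-hop, noiseless | Fixed bit budgets |
| [13], [14] | Multi-hop, noisy | Relaying rate, computation time |
| This paper | Multi-hop, any link law | Minimax loss and optimal path selection |

### C. Contribution and Organization

- **Matching bounds for every retransmission link.** Theorem 1 gives the minimax loss up to absolute constants, through a formula that involves only one hop. The lower bound holds even if all link states are known in advance. The matching scheme needs no such knowledge.
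- **Arbitrary noisy channels.** Theorem 2 treats every finite channel, including those with undetected errors. Its proof decomposes the channel into states whose distribution is given by the optimal block error probabilities.
- **Optimal path selection.** Theorem 3 finds the order of the best performance over all path rules with a given lookahead, under Rayleigh fading.

Section II describes the model. Section III presents the scheme and formulates the problem. Section IV treats fixed paths, Section V treats packet and path design, and Section VI concludes.

We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants are absolute unless stated otherwise. Entropy and mutual information are in nats.

## II. System Model

### A. Learning Objective

A client with data $\xi$ has loss $f(\mathbf w;\xi)$. Each visited client is drawn independently from an unknown population, as in cross-device FL. The goal is to minimize
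$$F(\mathbf w)=\mathbb E f(\mathbf w;\xi)\quad\text{over}\quad\mathcal W=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|\le R\}.$$

### B. Network and Transmission Model

Training lasts $T$ rounds, and all nodes share randomness. Each round begins with an arbitrary error-free broadcast from the server. Then $M$ chains of $Q$ fresh clients run.

Client $q$ of a chain receives the output $Y_{q-1}$ of the previous hop, where $Y_0$ is empty. Its input to hop $q$ is any randomized function of $Y_{q-1}$, its data and the broadcast. Hop $Q$ ends at the server. A *protocol* is any procedure of this form, so FedRW updates are a special case.

Links are independent of the data. Unless stated otherwise, they are independent and identically distributed (i.i.d.) across hops, chains and rounds. We consider two kinds.

An *ARQ link* (automatic repeat request) retransmits each packet until it succeeds or the deadline passes. It therefore delivers the first $B$ bits of the sender's string, where $B$ is a nonnegative random integer. Fading, packet errors and overhead all enter through the law of $B$. Our lower bounds use only that, given the link state, the output takes at most $2^B$ values. Write $\Phi(b)=\mathbb P(B\le b)$.

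A *general link* is any channel $W(y|x)$ with finite alphabets. One use of $W$ represents a whole hop.

### C. Data Heterogeneity

**Assumption 1.** On $\mathcal W$, the function $F$ is $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. Moreover,
$$\mathbb E\|\nabla f(\mathbf w;\xi)-\nabla F(\mathbf w)\|^2\le\alpha^2,\qquad\|\nabla f(\mathbf w;\xi)\|\le G.$$
Here $L,R,\alpha>0$, $L\ge\mu$ and $G\ge2\alpha+\mu R$.

Thus $\alpha$ measures heterogeneity. Put $\Lambda=\log_2(2QdG/\alpha)$. For ARQ links we assume that one packet can hold a short header.

**Assumption 2.** We have $B\in\{0\}\cup[\zeta,\infty)$ and $\mathbb P(B>0)>0$. The packet payload satisfies $\zeta\ge C_0\Lambda^2$, where $C_0$ is a sufficiently large absolute constant.

## III. Proposed Layered Aggregation and Problem Formulation

### A. Layered Aggregation along a Chain

**Definition 1.** A one-round protocol for one chain has *gain* $\Gamma>0$ if the following holds. Whenever the clients hold i.i.d. vectors $\mathbf g_q$ with $\|\mathbf g_q\|\le2G$, the server obtains $\hat{\mathbf g}$ with $\mathbb E\hat{\mathbf g}=\mathbb E\mathbf g_1$ and
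$$\mathbb E\|\hat{\mathbf g}\|^2\le\frac{2d}{\Gamma}\big(\mathbb E\|\mathbf g_1\|^2+Q\|\mathbb E\mathbf g_1\|^2+\alpha^2\big).\tag{1}$$

Our scheme sums a few coordinates over many clients and many coordinates over a few clients. It uses the following embedded quantizer.

Given $\mathbf s\in\mathbb R^k$, let $\tau$ be the least number of the form $2^i\alpha/\sqrt d$, with integer $i\ge0$, that is at least $\|\mathbf s\|$. Put $\eta=\tau/(2\sqrt k)$ and $\mathbf z=\mathbf s/\eta+\mathbf u$, where $\mathbf u$ is a fresh shared uniform point of $[0,1)^k$.

The first layer is $\lfloor\mathbf z\rfloor$. Its $\ell_1$ norm is at most $3k$, so it takes at most $2^k\binom{4k}{k}\le2^{5k}$ values. Each further layer gives the next binary digit of every entry. Thus $r\ge1$ layers cost at most $5kr$ bits and locate $\mathbf z$ in a cube of side $2^{1-r}$.

The decoder subtracts $\mathbf u$ from the center of this cube and multiplies by $\eta$. Since $\mathbf z$ is uniform modulo $2^{1-r}$, the result $\hat{\mathbf s}$ satisfies
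$$\mathbb E[\hat{\mathbf s}\mid\mathbf s]=\mathbf s,\qquad\|\hat{\mathbf s}-\mathbf s\|^2\le4^{-r}\tau^2/4\le4^{-r}\big(\|\mathbf s\|^2+\alpha^2/d\big).\tag{2}$$

Let $\mathcal K$ be a set of at most $\Lambda$ group sizes with sum at most $d$. Each $k\in\mathcal K$ has a length $h_k\in\{1,\dots,Q\}$ and a nondecreasing integer precision function $r_k(b)\in[0,\log_2(16Q)]$. Group $k$ *succeeds* if
$$\sum_{q>Q-h_k}4^{-r_k(B_q)}\le\frac12.\tag{3}$$
Let $\pi_k$ be the probability of success, and put $\Gamma=\sum_kkh_k\pi_k$.

**Algorithm 1: Layered aggregation**

1. Draw disjoint uniformly random coordinate sets of sizes $k\in\mathcal K$.
2. Each of the last $h_k$ clients adds its coordinates in group $k$ to the sum it has decoded, and quantizes the result.
3. The client first sends a header. For each group, it contains the exponent of $\tau$ and the part of (3) accumulated so far, or a failure flag.
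4. The client then sends the layers. Layer $i$ of group $k$ is placed in increasing order of $\min\{b:r_k(b)\ge i\}$.
5. A receiver that obtains $b$ bits decodes $r_k(b)$ layers of group $k$.
6. The server adds the final sums of the successful groups and multiplies by $d/\Gamma$.

**Lemma 1.** Let $B_1,\dots,B_Q$ satisfy Assumption 2 and have any known joint law. Suppose that $\Gamma>0$ and
$$10\sum_{k\in\mathcal K}k\,r_k(b)\le b\quad\text{for all }b\ge0.\tag{4}$$
Then Algorithm 1 has gain $\Gamma$.

*Proof.* By (2), every running sum has norm at most $3G\,2^Q$. The header therefore needs $O(\Lambda)$ bits per group and fits in $\zeta/2$ bits. If $B_q=b\ge\zeta$, the required layers occupy at most $b/2$ bits by (4), so they all arrive. If $B_q=0$, every active group fails, and the receiver knows it.

Condition on link states for which group $k$ succeeds. Its final sum has mean $(kh_k/d)\mathbb E\mathbf g_1$. Every exact partial sum on its coordinates has second moment at most
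$$m=\frac{kh_k}{d}\big(\mathbb E\|\mathbf g_1\|^2+Q\|\mathbb E\mathbf g_1\|^2\big).$$
The quantization errors are orthogonal to each other and to the exact sums. Let $\mathcal E$ be the sum of their second moments. By (2) and (3), $\mathcal E\le\frac12(m+\mathcal E+\alpha^2/d)$. Hence the final sum has second moment at most $2m+\alpha^2/d$. The groups have disjoint supports, so averaging over link states gives unbiasedness and (1). ∎

### B. Problem Formulation

The minimax loss is
$$\mathcal R_T=\inf_{\text{protocols}}\ \sup\ \mathbb E\Big[F(\hat{\mathbf w})-\min_{\mathcal W}F\Big],$$
where $\hat{\mathbf w}\in\mathcal W$ is the server's output and the supremum is over problems satisfying Assumption 1.

**Definition 2.** The *learning capacity* $\mathcal I$ of a chain is defined by
$$\mathcal R_T=\frac{\alpha^2d}{\mu MT\,\mathcal I}\quad(\mu>0),\qquad\mathcal R_T=\alpha R\sqrt{\frac{d}{MT\,\mathcal I}}\quad(\mu=0).\tag{5}$$

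Every bound on $\mathcal I$ below holds in both cases, for all $T\ge T_0$. The threshold $T_0$ may depend on all the parameters. Perfect links have $\mathcal I\asymp Qd$, so a chain is worth $\mathcal I/d$ perfectly connected clients.

## IV. Learning Capacity over Unreliable Wireless Links

### A. Problem Simplification

For $\theta\in[-\frac12,\frac12]^d$, let $\xi\in\{\pm1\}^d$ have independent coordinates and mean $\theta$. Call $J>0$ an *information bound* if the server's observation from one chain has Fisher information matrix of trace at most $J$, for every $\theta$ and every one-round protocol.

**Proposition 1.** If some protocol has gain $\Gamma$, then $\mathcal I\gtrsim\Gamma$. If $J$ is an information bound, then $\mathcal I\lesssim J$.

*Proof.* See Appendix A. ∎

### B. Links with Retransmission

**Theorem 1.** For ARQ links under Assumptions 1 and 2,
$$\mathcal I\asymp\mathcal C:=\sum_{k=1}^d\min\Big\{Q,\ \frac1{\delta_k}-1\Big\},\qquad\delta_k=\mathbb E\,4^{-\lfloor B/k\rfloor}.\tag{6}$$
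The bound $\mathcal I\lesssim\mathcal C$ holds even if all nodes know all link states in advance. The bound $\mathcal I\gtrsim\mathcal C$ holds for every known joint law of the hops of a chain with the given marginals.

*Proof.* See Appendix B. ∎

**Remark 1.** A hop that spends $\lfloor B/k\rfloor$ bits on each of $k$ coordinates has relative distortion $\delta_k$. Distortions add along the chain, so the $k$-th coordinate can be averaged over about $1/\delta_k$ clients. Theorem 1 shows that this is possible for all $k$ at once and that no protocol does better. It also shows that independent hops are the worst dependence structure, up to constants.

**Remark 2.** Suppose that $B=0$ with probability $p\le\frac12$ and $B=n$ otherwise. Put $h=\min\{Q,1/p\}$. The $k$-th term of (6) is of order $\min\{h,4^{\lfloor n/k\rfloor}\}$ for $k\le n$, and it vanishes for $k>n$. Hence
$$\mathcal I\asymp h\min\{d,\ n/\ln(2h)\}.\tag{7}$$
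The case $p=0$ describes links that do not fade.

### C. Arbitrary Noisy Links

Let $\epsilon_k$ be the least average error probability of a code that sends $k$ bits across one hop.

**Theorem 2.** Under Assumption 1, every general link satisfies
$$\frac{\mathcal V}{\Lambda^2}\lesssim\mathcal I+Q\lesssim\mathcal V+Q\Lambda,\qquad\mathcal V:=\sum_{k=1}^d\min\Big\{Q,\ \frac1{\epsilon_k}-1\Big\}.\tag{8}$$

*Proof.* See Appendix C. ∎

**Remark 3.** The additive $Q$ corresponds to one coordinate per client, out of $d$. The scheme behind (8) uses an ordinary channel code on each hop. Once $\mathcal V\gg Q\Lambda^2$, joint source–channel coding and soft relaying can improve on it by at most a factor $O(\Lambda^2)$.

## V. Optimal Transmission Parameters and RW Paths

### A. Packet Size and Retransmissions

Suppose, as in [1], that bits are corrupted independently with probability $\epsilon$ and that faulty packets are detected. Let each packet have $e_0$ overhead bits, and let the deadline allow $n_0$ transmitted bits. Then
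$$B=\zeta\cdot\mathrm{Binomial}\big(\lfloor n_0/(\zeta+e_0)\rfloor,\ (1-\epsilon)^{\zeta+e_0}\big).$$
By Theorem 1, maximizing $\mathcal C$ over $\zeta\ge C_0\Lambda^2$ is optimal up to a constant among all learning algorithms and retransmission policies that use such payloads. In particular, a separate cap on retransmissions can gain at most a constant factor.

### B. RW Path Selection

We model the candidate routes of a chain by a $\rho$-ary tree of depth $Q$. The root is the first client, the other internal nodes are distinct clients, and the leaves are access points wired to the server. The edges are i.i.d. ARQ links, drawn afresh for each chain.

A path rule has *lookahead* $\ell\ge1$ if it sees only the link states within $\ell$ hops below the nodes visited so far. It may not depend on the data of the current clients. We now take the infimum in $\mathcal R_T$ over these rules as well. Put $D=\rho^\ell$.

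Under Rayleigh block fading, with $n$ channel uses per hop and mean signal-to-noise ratio $\gamma$, an edge delivers
$$B=\zeta\big\lfloor(n/\zeta)\log_2(1+\gamma|o|^2)\big\rfloor,\qquad o\sim\mathcal{CN}(0,1).\tag{9}$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let the edges follow (9), and let $n\ge\zeta Q$.

1. If $\rho=1$, then $\mathcal I\asymp n\ln\big(1+Q\min\{1,d/n\}\big)$.
2. If $\rho\ge2$, then $\mathcal I\asymp\min\{Qd,\ nQ^{1-1/D}\}$.
3. Let $\rho\ge2$, and let $Q$ be sufficiently large in terms of $\gamma$. Some $\ell=O(\ln\ln Q)$ gives $\mathcal I\gtrsim Q\min\{d,n/\ln Q\}$. If $D\le\ln Q/(5\ln\ln Q)$, then $\mathcal I\lesssim nQ/\ln^2Q$.

The constants depend only on $\gamma$, and in part 2 also on $\rho$ and $\ell$.

*Proof.* See Appendix D. ∎

**Remark 4.** By part 2, a chain makes full use of its clients, up to constants, exactly when $Q\lesssim(n/d)^{\rho^\ell}$. Looking only at the next hop gives the exponent $\rho$. Looking two hops ahead, as the beam search of [1] does, raises the best attainable exponent to $\rho^2$. By part 3 and (7), when $d\ge n$, a lookahead of order $\ln\ln Q$ is necessary and sufficient to match links that do not fade.

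The rule that attains part 2 is as follows. Fix a threshold $b_1$, and call an edge *weak* if it delivers fewer than $b_1$ bits. Each of the $D$ nodes $\ell$ hops below the current node is *blocked* if the path to it contains a weak edge. A *branch* consists of an edge to a child and the visible subtree below that child. The rule takes the branch with the fewest blocked nodes. It breaks ties in favor of the branch containing the weak edge that delivers the most bits.

**Lemma 2.** Put $t_0=\ell(D+1)$. For any edge law, any $t>t_0$ and any $b\le b_1$, hop $t$ of this rule satisfies
$$\mathbb P(B_t<b)\le\big(t_0D\,\mathbb P(B<b_1)\big)^{D+1}+\big(t_0D\,\mathbb P(B<b)\big)^D.$$

*Proof.* Extend the tree below its leaves by independent dummy edges. Let $z_t$ be the number of blocked nodes when hop $t$ is chosen, and let $z'_t$ be the number in the chosen branch. At each step $t\ge2$, exactly $D$ fresh i.i.d. edges come into view. Let $w_t$ of them be weak. Then
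$$z_{t+1}\le\rho z'_t+w_{t+1}\le z_t+w_{t+1}.\tag{10}$$
If hop $t$ is weak, then $z'_t=D/\rho$, and so $z_t=D$.

Suppose that $B_t<b$ and that at most $D$ weak edges came into view during steps $t-t_0+1,\dots,t$. Divide these steps into $D+1$ runs of length $\ell$. One run reveals no weak edge, so $z_s=0$ at its last step $s$. Since $z_t=D$, exactly $D$ weak edges appear in steps $s+1,\dots,t$, and (10) holds with equality at steps $s,\dots,t-1$. This has three consequences.

- All branches tie at each of the steps $s,\dots,t$.
- Each new weak edge lies below an unblocked node, so no visible path contains two weak edges.
- No weak edge is crossed at a step $s'\in[s,t)$. Otherwise $z_{s'}=D$ and $z_{s'+1}=w_{s'+1}$, which contradicts equality.

The tie-break therefore keeps a best weak edge seen since step $s$ inside the chosen branch. At step $t$, the only weak edge in that branch is hop $t$ itself. Hence all $D$ weak edges deliver at most $B_t<b$ bits.

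So $B_t<b$ implies that, among the last $t_0D$ revealed edges, either $D+1$ are weak or $D$ deliver fewer than $b$ bits. A union bound finishes the proof. ∎

## VI. Conclusion

The minimax loss of learning along unreliable chains is determined by the one-hop distortions $\delta_k$, and a layered scheme attains it. Under Rayleigh fading, path selection changes the worth of a chain from logarithmic to polynomial in its length, with an exponent fixed by the lookahead.

These results describe the leading term for large $T$. The lower bounds rely on fresh clients, and the upper bounds rely on the server's broadcast. It remains open to find the capacity when the model itself must cross the unreliable hops, to treat non-convex objectives, and to close the logarithmic gap in Theorem 2.

## Appendix A: Proof of Proposition 1

*Achievability.* Fix $\mathbf w$ and a reference vector $\mathbf u$ with $\|\mathbf u\|\le G$. Run the protocol on $\mathbf g_q=\nabla f(\mathbf w;\xi_q)-\mathbf u$ for $m$ rounds, average the $mM$ outputs, and add $\mathbf u$. By (1), this estimate of $\nabla F(\mathbf w)$ is unbiased and has variance at most
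$$\frac{4d}{mM\Gamma}\big(\alpha^2+Q\|\mathbf u-\nabla F(\mathbf w)\|^2\big).$$

Take $m=\lceil8dQ^2G^2/(M\Gamma\alpha^2)\rceil$. Run the procedure with $\mathbf u=0$ and project the result onto the ball of radius $G$. This gives a reference with $\mathbb E\|\mathbf u-\nabla F(\mathbf w)\|^2\le\alpha^2/Q$. A second run with this reference has variance at most $\nu=8d\alpha^2/(mM\Gamma)$.

Thus $T$ rounds supply $N=\lfloor T/(2m)\rfloor$ calls to an unbiased gradient oracle of variance at most $\nu$. With these calls, accelerated stochastic approximation has expected loss $O(LR^2/N^2+R\sqrt{\nu/N})$ for convex $F$ [23]. For $\mu>0$ it has expected loss $O(LR^2/N^2+\nu/(\mu N))$ [24]. The first term is negligible for large $T$, so $\mathcal I\gtrsim\Gamma$.

*Converse.* By the chain rule, the Fisher information of everything the server observes has trace at most $MTJ$. Put $\sigma^2=d/(MTJ)$, so that $\sigma\le\frac12$ for large $T$. Give the coordinates of $\theta$ independent priors with density $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. The van Trees inequality [22] gives, for every estimator,
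$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{MTJ+d\pi^2/\sigma^2}\ge\frac{d\sigma^2}{11}.$$

Take
$$f(\mathbf w;\xi)=\frac\lambda2\|\mathbf w\|^2-\frac{\alpha}{\sqrt d}\langle\xi,\mathbf w\rangle,$$
with $\lambda=\mu$ if $\mu>0$, and $\lambda=\alpha\sigma/R$ otherwise. For large $T$, Assumption 1 holds and the minimizer $\alpha\theta/(\lambda\sqrt d)$ lies in $\mathcal W$. The excess loss is $\lambda/2$ times the squared distance to the minimizer. Hence $\mathcal R_T\ge\alpha^2\sigma^2/(22\lambda)$, which gives $\mathcal I\lesssim J$ in both cases. ∎

## Appendix B: Proof of Theorem 1

### 1) Fisher information along a chain

Fix $\theta$, the broadcast, the shared randomness and all link states. The score $X_q$ of client $q$ has independent centered coordinates $(\xi_{q,i}-\theta_i)/(1-\theta_i^2)$. Each lies in an interval of length at most $8/3$. Therefore $\mathbb E\|X_q\|^2\le2d$, and Hoeffding's lemma gives $\mathbb Ee^{\langle\mathbf v,X_q\rangle}\le e^{\|\mathbf v\|^2}$.

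Let $S$ be a sum of $N$ scores that is independent of $U$. The variational formula for relative entropy gives
$$\langle\mathbf v,\mathbb E[S\mid U,Y]\rangle\le\mathrm{KL}(P_{S|U,Y}\,\|\,P_S)+N\|\mathbf v\|^2.$$
Optimizing over $\mathbf v$ and averaging, as in [5], we obtain
$$\mathbb E\|\mathbb E[S\mid U,Y]\|^2\le4N\,I(S;Y\mid U).\tag{11}$$

For $q<q'$, put $S_{q,q'}=X_{q+1}+\dots+X_{q'}$ and
$$J(q,q')=\mathbb E\|\mathbb E[S_{q,q'}\mid Y_q,Y_{q'}]\|^2.$$
The Fisher information of $Y_Q$ has trace $J(0,Q)$. Revealing the link states only helps the server, so it suffices to bound the average of $J(0,Q)$ over them. By (11),
$$J(q,q')\le4(q'-q)\min\{d,\ I(S_{q,q'};Y_{q'}\mid Y_q)\}.\tag{12}$$

The Markov property gives $\mathbb E[S_{0,q}\mid Y_q,Y_{q'}]=\mathbb E[S_{0,q}\mid Y_q]$. This is orthogonal to $\mathbb E[S_{q,q'}\mid Y_q,Y_{q'}]$, because $S_{q,q'}$ is centered and independent of $Y_q$. Hence
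$$J(0,q')\le J(0,q)+J(q,q').\tag{13}$$
We may therefore cut the chain into blocks and add their contributions.

**Lemma 3.** Let $q_0<\dots<q_m$ have consecutive gaps at most $\Delta$, and put $N=q_m-q_0$. Suppose that each of $Y_{q_1},\dots,Y_{q_m}$ takes at most $2^b$ values. Then, for every $A\ge1$,
$$J(q_0,q_m)\le8b\Big(\frac N{\ln(1+A)}+\frac{A\Delta}{\ln2}\Big).$$

*Proof.* Write $J=J(q_0,q_m)$ and assume $J>0$. Put $S_i=S_{q_{i-1},q_i}$ and $N_i=q_i-q_{i-1}$. Let $\mathcal F_i$ be generated by all data and outputs up to hop $q_i$. Consider the martingale
$$Z_i=\mathbb E\big[\,\mathbb E[S_{q_0,q_m}\mid Y_{q_0},Y_{q_m}]\ \big|\ \mathcal F_i\big].$$
By the Markov property, $Z_i$ is a function of $(Y_{q_0},Y_{q_i})$, and $Z_0=0$.

Put $v_i=\mathbb E\|Z_i-Z_{i-1}\|^2$ and $a_i=\mathbb E\langle S_i,Z_m\rangle$. Then $\sum_iv_i=\sum_ia_i=J$. The vector $S_i$ is centered, $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Hence $a_i=\mathbb E\langle S_i,Z_j-Z_{i-1}\rangle$ for every $j\ge i$. Cauchy–Schwarz and (11) give
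$$a_i^2\le4N_i\,I(S_i;Y_{q_j}\mid\mathcal F_{i-1})\,(v_i+\dots+v_j).$$

The information term is at most $H(Y_{q_j}\mid\mathcal F_{i-1})-H(Y_{q_j}\mid\mathcal F_i)$. These differences sum to at most $b$, so
$$\sum_{i\le j}\frac{a_i^2/N_i}{v_i+\dots+v_j}\le4b.\tag{14}$$
Here and below we omit indices with $v_i=0$, which have $a_i=0$.

Set $v_{m+1}=J$. Multiply (14) by $v_{j+1}$ and sum over $j\le m$. Using $x\ge\ln(1+x)$ and telescoping, we obtain
$$\sum_i\frac{a_i^2}{N_i}\ln\Big(1+\frac J{v_i}\Big)\le8bJ.$$
Cauchy–Schwarz applied to $J=\sum_ia_i$ now gives
$$J\le8b\sum_i\frac{N_i}{\ln(1+J/v_i)}.$$
Every logarithm is at least $\ln2$, and at most $A$ indices have $v_i>J/A$. The claim follows. ∎

### 2) Converse

Number the hops by *depth*, starting from the server, and give each client the depth of its outgoing hop. In this subsection $B_t$ refers to depth $t$. Extend these variables to an infinite i.i.d. sequence.

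For $1\le j\le j^*=\lfloor\log_2Q\rfloor$, define
$$\kappa_j=\min\Big\{\frac b{1+\ln(2^j\Phi(b))}:\ b\in\{0,1,2,\dots\},\ \Phi(b)\ge2^{-j}\Big\},$$
and let $b_j$ attain the minimum. Let $\tau_j$ be the least depth $t\ge2^j$ with $B_t\le b_j$, and put $\tau_{j^*+1}=2^{j^*+1}$. Then $\mathbb E\tau_j\le2^{j+1}$.

Put $t_j=\min_{i\ge j}\tau_i$. Block $0$ consists of the depths in $[1,t_1)$, and block $j\ge1$ of those in $[t_j,t_{j+1})$, both restricted to $[1,Q]$. If block $j\ge1$ is nonempty, then $t_j=\tau_j$, so its outgoing hop carries at most $b_j$ bits.

*Block $0$.* It has at most $\tau_1$ clients, and $\tau_1$ is independent of $B_1$. By (12), its expected contribution is at most $16\,\mathbb E\min\{B,d\}$. This is $O(\mathcal C)$, because
$$\tfrac34\mathbb P(B\ge k)\le1-\delta_k\le\min\{1,\ 1/\delta_k-1\}.$$

*Block $j\ge1$.* Write $h=2^j$ and $p=\Phi(b_j)$. The expected size of the block is at most $4h$. Cut it at every hop with $B_t\le b_j$.

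Let $\Delta_t$ be the distance from depth $t$ to the next deeper such hop. It is geometric, with $\mathbb E\Delta_t^2\le2/p^2$. The variable $\Delta_t$ and the events $\{B_t\le b_j\}$ and $\{\tau_{j+1}\ge t\}$ are independent. The largest gap $\Delta$ therefore satisfies
$$\mathbb E\Delta^2\le\sum_t\frac2{p^2}\,p\,\mathbb P(\tau_{j+1}\ge t)\le\frac{8h}p.$$
Apply Lemma 3 with $A=(hp)^{1/4}$. The expected contribution is at most a constant times
$$b_jh\Big(\frac1{\ln(1+(hp)^{1/4})}+(hp)^{-1/4}\Big)\lesssim h\kappa_j.$$
By (12), it is also $O(hd)$.

It remains to show that $\sum_j2^j\min\{d,\kappa_j\}\lesssim\mathcal C$. By Assumption 2, either $\kappa_j=0$ or $\kappa_j\ge\zeta/(1+\ln Q)\ge4$. In the second case, the definition of $\kappa_j$ gives $\Phi(b)\le2^{-j}e^{b/\kappa_j}$ for all $b$. We also have the identity
$$\delta_k=\sum_{i\ge0}\tfrac34\,4^{-i}\,\mathbb P\big(B<(i+1)k\big).\tag{15}$$
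For $k\le\kappa_j/4$, these two facts give $\delta_k\le\frac32\,2^{-j}$. Hence $\min\{Q,1/\delta_k-1\}\ge2^j/6$ for such $k$, and
$$\sum_j2^j\min\{d,\kappa_j\}\le8\sum_{k\le d}\ \sum_{j:\,\kappa_j\ge4k}2^j\le96\,\mathcal C.$$
So $O(\mathcal C)$ is an information bound, and Proposition 1 gives $\mathcal I\lesssim\mathcal C$.

### 3) Achievability

Let $\mathcal K_0$ be the set of powers of two $k$ with $2k-1\le d$. We use Algorithm 1 in two ways.

*Last client only.* Take $\mathcal K=\mathcal K_0$, $h_k=1$ and $r_k(b)=\mathbf 1\{b\ge20k\}$. Then (4) holds. Since $\zeta\ge20$, the gain satisfies
$$\Gamma_1=\sum_{k\in\mathcal K_0}k\,\mathbb P(B\ge20k)\gtrsim\mathbb E\min\{B,d\}.$$

*Many clients.* For $k\in\mathcal K_0$, put
$$h_k=\min\Big\{Q,\Big\lfloor\frac1{8\delta_{128k}}\Big\rfloor\Big\},\qquad r_k(b)=\max\big\{0,\lceil\log_2(8h_k\Phi(b))\rceil\big\}.$$
Let $\mathcal K$ contain those $k$ for which $k^2h_k$ is positive and exceeds its value at every smaller element of $\mathcal K_0$. If $k\notin\mathcal K$ and $h_k>0$, the preceding element $k'$ of $\mathcal K$ satisfies $kh_k\le(k'/k)\,k'h_{k'}$. Hence $\sum_{\mathcal K}kh_k\ge\frac12\sum_{\mathcal K_0}kh_k$.

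We check (4). The inequality $\delta_{128k}\ge\Phi(b)4^{-\lfloor b/(128k)\rfloor}$ gives $k\,r_k(b)\le b/64$. Let $k'$ be the largest element of $\mathcal K$ with $r_{k'}(b)\ge1$. If there is none, (4) is trivial. Otherwise, each $k=2^{-i}k'\in\mathcal K$ has $h_k\le4^ih_{k'}$, so $r_k(b)\le(1+2i)\,r_{k'}(b)$. Thus
$$\sum_{k\in\mathcal K}k\,r_k(b)\le k'r_{k'}(b)\sum_{i\ge0}2^{-i}(1+2i)\le\frac{6b}{64}\le\frac b{10}.$$

Since $\mathbb P(\Phi(B)\le x)\le x$,
$$\mathbb E\,4^{-r_k(B)}\le\int_0^1\min\{1,(8h_kx)^{-2}\}\,dx\le\frac1{4h_k}.$$
Markov's inequality gives $\pi_k\ge\frac12$ under any joint law. So the gain satisfies $\Gamma_2\ge\frac14\sum_{\mathcal K_0}kh_k$.

Finally, we bound the $j$-th term of $\mathcal C$.

- If $\delta_j>\frac1{16}$, the term is at most $16\,\mathbb P(B\ge j)$.
- If $\delta_j\le\frac1{16}$ and $128k\le j<256k$ with $k\in\mathcal K_0$, then $\delta_{128k}\le\delta_j$. The term is at most $16h_k$.
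- If $\delta_j\le\frac1{16}$ and $j<128$, Assumption 2 gives $\delta_{128}\le\mathbb P(B=0)+\frac1{16Q}\le\delta_j+\frac1{16Q}$. The term is at most $32h_1$.

Thus $\mathcal C\lesssim\max\{\Gamma_1,\Gamma_2\}$. Lemma 1 and Proposition 1 give $\mathcal I\gtrsim\mathcal C$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 4.** Every finite channel $W$ can be realized with a state $K\in\{1,\dots,d+1\}$ that is independent of the input and has two properties. First, $\mathbb P(K\le k)=\epsilon_k$ for $k\le d$. Second, given $K=k\le d$, the mutual information between input and output is at most $\ln(2^{k+1}/\mathbb P(K=k))$.

*Proof.* Draw $2^k$ codewords independently from an input law $P$, and let $P_Y$ be the output law. Decode to the first codeword with $W(y|x)>2^kP_Y(y)$. A union bound, as in the dependence testing bound of [15], gives
$$\epsilon_k\le\sum_{x,y}P(x)\min\{W(y|x),\ 2^kP_Y(y)\}.$$
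The function $\sum_{x,y}P(x)\min\{W(y|x),\nu(y)\}$ is linear in $P$ and concave in $\nu$. By the minimax theorem, some measure $\nu_k$ of mass $2^k$ satisfies
$$\sum_y\min\{W(y|x),\nu_k(y)\}\ge\epsilon_k\quad\text{for every }x.$$

Put $\bar\nu_k=\nu_1+\dots+\nu_k$ and $\epsilon_0=0$. The sequence $\epsilon_k$ is nondecreasing, since a code can be restricted to its better half. We construct nonnegative kernels $W_k(\cdot|x)$ of mass $\epsilon_k-\epsilon_{k-1}$ such that
$$W_1+\dots+W_k\le\min\{W,\bar\nu_k\}.$$
At step $k$, the kernel $\min\{W,\bar\nu_k\}-\sum_{i<k}W_i$ is nonnegative and has mass at least $\epsilon_k-\epsilon_{k-1}$. Scaling each of its rows down gives $W_k$.

Let state $k\le d$ correspond to $W_k$, and state $d+1$ to the remainder of $W$. Given $K=k\le d$, the channel is bounded by $\bar\nu_k/\mathbb P(K=k)$. Since $\bar\nu_k$ has mass below $2^{k+1}$, comparing with the normalized $\bar\nu_k$ gives the information bound. ∎

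*Converse.* Realize each hop by Lemma 4, and let $K_t$ be the state at depth $t$. Call a state $k\le d$ *rare* if its probability is below $1/(Qd^2)$. Some hop is in a rare state with probability at most $1/d$. By (12), this event contributes $O(Q)$ to the average of $J(0,Q)$.

Otherwise, a hop in state $k\le d$ has mutual information at most $k+3\Lambda$. Cut the chain at each new minimum of $K_1,K_2,\dots$. By (12) and (13),
$$J(0,Q)\le4\sum_{t=1}^Q\big(\min\{d,K_1,\dots,K_t\}+3\Lambda\big).$$
Moreover,
$$\sum_{t=1}^Q\mathbb E\min\{d,K_1,\dots,K_t\}\le Q+\sum_{k=1}^d\sum_{t=1}^Q(1-\epsilon_k)^t\le Q+\mathcal V.$$
Proposition 1 gives the second inequality in (8).

*Achievability.* Put $u_k=\min\{Q,1/\epsilon_k-1\}$. Let $b\le d$ maximize $bu_b$, and write $u=u_b$. Then $\mathcal V\le bu\sum_{k\le d}1/k\le\Lambda bu$. Let $C_1$ be a large absolute constant. If $b<C_1\Lambda$ or $u<1/d$, then $\mathcal V\lesssim\Lambda^2Q$, and there is nothing to prove.

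Otherwise, put $k=\lfloor b/(C_1\Lambda)\rfloor$ and $h=\lceil u\rceil$. Let $N$ be the least odd integer above $2Q(2G\sqrt d/\alpha+1)$, and put $t=\lceil\log_2(22QdN^2)\rceil$. For large enough $C_1$, the message set $\mathbb Z_N^k\times\{0,1\}^t$ has at most $2^b$ elements. It can therefore be sent with average error at most $\epsilon_b$.

On each hop, assign messages to codewords by a fresh shared random bijection. The hop then either leaves the message unchanged or replaces it by a uniform one. The first case has probability
$$p\ge1-\epsilon_b-2^{-t}\ge\frac u{1+u}\Big(1-\frac1{2Q}\Big).$$
It follows that $hp^h\ge u/(4e)\ge u/11$.

Choose $k$ random coordinates and start from the zero message. Each of the last $h$ clients rounds its coordinates without bias to adjacent multiples of $\alpha/\sqrt d$. It adds the resulting integers modulo $N$ and forwards the last $t$ bits unchanged. If these bits are all zero, the server reads the integers in $(-N/2,N/2)$ and multiplies by $\alpha/\sqrt d$. Otherwise it outputs zero.

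With probability $p^h$, the server obtains the exact sum of the rounded vectors. In the remaining case its message is uniform. That case contributes mean zero and second moment at most
$$2^{-t}kN^2\alpha^2/d\le hp^hk\alpha^2/d.$$
After scaling by $d/\Gamma$, the output is unbiased and satisfies (1) with
$$\Gamma=khp^h\gtrsim bu/\Lambda\ge\mathcal V/\Lambda^2.$$
Proposition 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

By (9), there are constants $c_1>0$ and $c_2\ge1$, depending only on $\gamma$, such that
$$\frac{c_1b}n\le\mathbb P(B<b)\le\frac{c_2b}n\quad(\zeta\le b\le n),\qquad\mathbb P(B\ge n)\ge c_1,\qquad\mathbb EB\le c_2n.\tag{16}$$
The upper bound on $\mathbb P(B<b)$ is trivially true for $b>n$ as well.

*Converse for every path rule.* For $q\ge\ell$, hop $q$ is one of the $D$ edges that lie $\ell$ levels below the node reached after $q-\ell$ hops. These edges were unseen when that node was chosen. Let $B_q^*$ be the largest number of bits that any of them delivers. For $q<\ell$, use all edges at level $q$, padded with independent copies to a total of $D$.

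The variables $B_q^*$ are i.i.d. maxima of $D$ copies of $B$, and hop $q$ delivers at most $B_q^*$ bits. Condition on all link states and on the path. The converse of Appendix B then applies with $B^*$ in place of $B$. So $\mathcal I\lesssim\mathcal C^*$, where $\mathcal C^*$ and $\delta_k^*$ are given by (6) for $B^*$.

We have $\delta_k^*\ge\mathbb P(B<k)^D$. By (16) and $n\ge\zeta Q$, the $k$-th term of $\mathcal C^*$ is $O(\min\{Q,(n/k)^D\})$ for $k\le n$. The terms with $k>n$ sum to at most $\mathbb EB^*/\delta_n^*=O(n)$. Hence
$$\mathcal I\lesssim\sum_{k\le\min\{d,n\}}\min\{Q,(n/k)^D\}.\tag{17}$$
Evaluating the sum gives the upper bounds in parts 1 and 2.

*Part 1, achievability.* For $k\le n$, (15) and (16) give $\delta_k\lesssim\max\{k,\zeta\}/n$ and $1-\delta_k\gtrsim1$. Since $n\ge\zeta Q$, the $k$-th term of $\mathcal C$ is at least a constant times $\min\{Q,n/k\}$. So Theorem 1 matches (17) when $D=1$.

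*Part 2, achievability.* For bounded $Q$, use a fixed path and part 1. Otherwise, use the rule of Lemma 2 with $b_1=nQ^{-1/(D+1)}$, and put $K=nQ^{-1/D}\ge\zeta$. For $t>t_0$ and $\zeta\le b\le b_1$,
$$\mathbb P(B_t<b)\lesssim1/Q+(b/n)^D.$$
The identity (15), which also holds for real $K$, gives
$$\mathbb E\,4^{-\lfloor B_t/K\rfloor}\lesssim1/Q+4^{-b_1/K}\lesssim1/Q.$$

Apply Lemma 1 with one group, taking
$$k=\min\{d,\lfloor K/10\rfloor\},\qquad h=\lfloor cQ\rfloor,\qquad r(b)=\min\{\lfloor b/K\rfloor,\lceil\log_2(8Q)\rceil\}.$$
For a small constant $c>0$, Markov's inequality shows that the group succeeds with probability at least $\frac12$. The gain is therefore at least a constant times $\min\{Qd,nQ^{1-1/D}\}$.

*Part 3, achievability.* Put $b_0=n/(4c_2)$, which is at least $\zeta$ for large $Q$. Call an edge *open* if it delivers at least $b_0$ bits. Each edge is open with probability at least $\frac34$. The number of open edges leaving a node thus has mean $m\ge\frac32$ and variance at most $m/4$.

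Let $s=\lceil\log_{3/2}(12\ln(2Q))\rceil$ and $\ell=2s$, and extend the tree by dummy edges as before. Call a node *rich* if open paths join it to at least $m^s/2$ nodes $s$ levels below. The number of such descendants has mean $m^s$ and variance at most $m^{2s}/2$. By the Paley–Zygmund inequality, a node is rich with probability at least $\frac16$.

From a rich node, the rule follows an open path to a rich node $s$ levels below, and then repeats. Whether each candidate is rich depends on its own edges, which played no part in earlier choices. A stage therefore fails with probability at most $(5/6)^{m^s/2}\le1/(2Q)$. With probability at least $\frac1{12}$, the root is rich and no stage fails, so all $Q$ hops are open.

Put $r_0=\lceil\log_2(2Q)\rceil$. Apply Lemma 1 with one group, taking $h=Q$, $r(b)=r_0\mathbf 1\{b\ge b_0\}$ and $k=\min\{d,\lfloor b_0/(10r_0)\rfloor\}$. The gain is at least a constant times $Q\min\{d,n/\ln Q\}$.

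*Part 3, converse.* Let $D\le\ln Q/(5\ln\ln Q)$ and $k_0=n/\ln^2Q$. For large $Q$ and all $k\ge k_0$,
$$\delta_k^*\ge(c_1/\ln^2Q)^D\ge Q^{-1/2}.$$
The $k$-th term of $\mathcal C^*$ is then at most $\sqrt Q\,\mathbb P(B^*\ge k)$. Hence
$$\mathcal I\lesssim\mathcal C^*\le Qk_0+\sqrt Q\,Dc_2n\lesssim nQ/\ln^2Q.\qquad∎$$
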